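\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{A Short Proof of the Existence of Optimal Stationary Policies in Average Cost Continuous Time Markov Decision Processes with Increasing Discounted Values and a Standard Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract} This paper gives a short, self-contained proof of a theorem of Cao and Xie on continuous-time Markov decision processes with denumerable states, finitely many actions, nonnegative costs and possibly unbounded rates. If the optimal discounted costs increase with the state, and some stationary policy reaches state $0$ from every state in finite expected time and at finite expected cost, then an average-cost optimal stationary policy exists. One elementary comparison inequality supplies both the bounds on the discounted costs and the bound on the average cost. The original statement also asserts that the limit of the discount optimal policies attains the minimum in the optimality inequality. We show that this clause is false in general, and prove it under either a summability condition or a growth condition on the cost.

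\smallskip
\noindent\textit{Keywords}: Markov decision processes; Average-cost criterion; Unbounded transition rates; Comparison inequality

\section{Introduction}

Controlled queues with infinite buffers lead to continuous-time Markov decision processes (CTMDP) with denumerably many states. Holding costs grow with the queue length, and so do the transition rates when customers abandon or change class. Uniformization is then unavailable, and the existence of an average-cost optimal stationary policy needs its own proof. Cao and Xie~\cite{cx} gave a criterion suited to such models with finite action sets and nonnegative costs. The optimal discounted costs should increase with the state, and one policy should be \emph{standard}, meaning that it empties the system in finite expected time and at finite expected cost.

The known proof follows the vanishing discount approach of Sennott~\cite{sen89,sen99} and has three parts. First, the optimal discounted cost at state $0$ is bounded by means of the invariant distribution of the standard policy and the cycle formula for its average cost. Second, the relative discounted costs are bounded by means of a history-dependent policy that changes its rule at a hitting time. Third, these bounds are inserted into an existence theorem of Guo and Hern\'andez-Lerma~\cite[Chapter 5]{ghl}, whose proof needs a further estimate to pass from the average-cost optimality inequality (ACOI) to optimality. Zhang~\cite{zhang} extended that existence theorem to Borel spaces and explosive processes. There a bound on the relative costs is again a hypothesis, and the sufficient condition offered for it rests on the strong Markov property and involves all policies.

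In this paper, the two bounds and the further estimate all come from one inequality, which is proved by induction on the number of jumps. The first passage cost $H$ of the standard policy satisfies a one-step equation. A constant plus $H$ is therefore a supersolution of the discounted problem, which gives the first bound. The minimum of the optimal discounted cost and another translate of $H$ is also a supersolution, which gives the second. The proof uses no ergodic theory, no history-dependent policy and no external existence theorem. Its only probabilistic operation is conditioning on the first jump.

The tools are classical. The two cases of the comparison inequality that we use correspond to~\cite[Lemmas 4.1(b) and 4.2]{zhang}; see also~\cite{ghl}. Taking the minimum of two supersolutions is a familiar device of potential theory. The passage to the limit is that of~\cite{sen89,ghl}, and we write it out in full. The simplification lies in letting the comparison inequality, which the existence theorem needs anyway, replace the first two parts of the known proof.

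Section 2 describes the model and states the theorem, with one equality sign of~\cite{cx} corrected. Section 3 contains the proof. Section 4 gives conditions under which the equality is valid, and Section 5 shows that it can fail.

\section{Model and Main Result}

The CTMDP $\{x(t):t\ge0\}$ is specified by the following data:
\begin{enumerate}
\item the state space $S=\{0,1,2,\dots\}$;
\item finite nonempty action sets $A(i)$, $i\in S$;
\item transition rates $q(j|i,a)\ge0$ for $j\ne i$, with $q_i(a):=-q(i|i,a)=\sum_{j\ne i}q(j|i,a)<\infty$;
\item cost rates $c(i,a)\in[0,\infty)$.
\end{enumerate}
Let $\Pi$ denote the randomized Markov policies $\pi=(\pi_t)$, and $F$ the deterministic stationary policies. When $\pi_t$ or a randomized stationary policy appears in place of an action, $c$ and $q$ are averaged over the action it selects at the current state. We work with the minimal process, so no cost accrues after an explosion, if there is one. For $\alpha>0$ put
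\[
J_\alpha(i,\pi)=E_i^\pi\int_0^\infty e^{-\alpha t}c(x(t),\pi_t)\,dt,\qquad
J_c(i,\pi)=\limsup_{T\to\infty}\frac1T\,E_i^\pi\int_0^T c(x(t),\pi_t)\,dt,
\]
and let $J_\alpha^*(i)$ and $J_c^*(i)$ be the infima over $\Pi$. A policy is $\alpha$-discount optimal, or average-cost optimal, if it attains the corresponding infimum at every state.

For $u:S\to[0,\infty)$ write
\[
Lu(i,a)=c(i,a)+\sum_{j\in S}q(j|i,a)u(j)\in(-\infty,\infty].
\]
Adding a constant to $u$ does not change $Lu$. Since the off-diagonal rates are nonnegative,
\begin{equation}
u\le w\ \text{ and }\ u(i)=w(i)\quad\Longrightarrow\quad Lu(i,a)\le Lw(i,a). \label{touch}
\end{equation}

As in~\cite{cx}, we start from the discounted-cost optimality equation. If $J_\alpha^*$ is finite, then
\begin{equation}
\alpha J_\alpha^*(i)=\min_{a\in A(i)}LJ_\alpha^*(i,a),\qquad i\in S, \label{dcoe}
\end{equation}
and $f\in F$ is $\alpha$-discount optimal if and only if it attains the minimum at every state. This is standard~\cite{ghl,zhang}, and a proof is included at the end of Section 3. We let $f_\alpha^*$ be any such policy and put $h_\alpha=J_\alpha^*-J_\alpha^*(0)$.

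\begin{definition}[\cite{sen99,cx}]
For a randomized stationary policy $d$, let $m_{i,0}(d)$ and $c_{i,0}(d)$ be the expected time and the expected cost from state $i$ until the first jump into $0$. The policy is \emph{$0$-standard} if both are finite for every $i\in S$.
\end{definition}

Throughout, ``increasing'' means nondecreasing.

\begin{theorem}\label{main}
Suppose that $J_\alpha^*$ is increasing for every $\alpha>0$ and that there is a $0$-standard policy $d$. Then every $J_\alpha^*$ is finite, and there are a constant $g^*\ge0$, a policy $f^*\in F$ and an increasing function $h^*:S\to[0,\infty)$ with the following properties.

(i) Along some sequence $\alpha_k\downarrow0$, for all $i\in S$,
\[
f_{\alpha_k}^*(i)\to f^*(i),\qquad \alpha_kJ_{\alpha_k}^*(0)\to g^*,\qquad h_{\alpha_k}(i)\to h^*(i).
\]

(ii) The ACOI
\begin{equation}
g^*\ \ge\ Lh^*(i,f^*)\ \ge\ \min_{a\in A(i)}Lh^*(i,a),\qquad i\in S, \label{acoi}
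\end{equation}
holds, and $f^*$ is average-cost optimal, with $J_c(i,f^*)=J_c^*(i)=g^*$ for all $i$.

(iii) Every $e\in F$ that attains the minimum in \eqref{acoi} at all states is also average-cost optimal.
\end{theorem}

\noindent{\bf Remark:} Theorem 2.1 of~\cite{cx} has an equality sign in place of the second inequality in \eqref{acoi}. All its other assertions are contained in the theorem above. By (iii), part (ii) is true with the equality sign if $f^*$ is replaced by $e$. However, Section 5 shows that under these hypotheses there may be no single policy that is both the limit in (i) and a minimizer in \eqref{acoi}. The correction is therefore necessary.

\section{Proof of Theorem~\ref{main}}

We begin with the comparison inequality.

\begin{proposition}\label{comp}
Let $f$ be a randomized stationary policy, $u:S\to[0,\infty)$ and $\alpha,g\ge0$. If $Lu(i,f)\le\alpha u(i)+g$ for all $i$, then
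\[
E_i^f\int_0^Te^{-\alpha t}c(x(t),f)\,dt\le u(i)+gT,\qquad i\in S,\ T\ge0.
\]
In particular, $J_\alpha^*\le J_\alpha(\cdot,f)\le u$ if $\alpha>0$ and $g=0$, while $J_c(\cdot,f)\le g$ if $\alpha=0$.
\end{proposition}

\begin{proof}
Let $V_n(i,T)$ be the same expectation with the integral stopped at the $n$th jump. By monotone convergence it suffices to show that $V_n(i,T)\le u(i)+gT$. This holds for $V_0=0$. Assume it for $n$, fix $i$, and put $\beta=\alpha+q_i(f)$. The hypothesis reads $c(i,f)+\sum_{j\ne i}q(j|i,f)u(j)\le\beta u(i)+g$. Conditioning on the first jump,
\begin{align*}
V_{n+1}(i,T)&=\int_0^Te^{-\beta s}\Big\{c(i,f)+\sum_{j\ne i}q(j|i,f)V_n(j,T-s)\Big\}ds\\
&\le\int_0^Te^{-\beta s}\big\{\beta u(i)+g+\beta g(T-s)\big\}ds
=(1-e^{-\beta T})u(i)+gT.\qedhere
\end{align*}
\end{proof}

Where a function already dominates $J_\alpha^*$, no drift condition is needed.

\begin{proposition}\label{dom}
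Let $J_\alpha^*$ be finite, let $d$ be a randomized stationary policy, and let $w:S\to[0,\infty)$. If at each state either $J_\alpha^*(i)\le w(i)$ or $Lw(i,d)\le0$, then $J_\alpha^*\le w$.
\end{proposition}

\begin{proof}
Put $u=\min\{J_\alpha^*,w\}$. Let $f$ agree with $f_\alpha^*$ where $J_\alpha^*\le w$, and with $d$ elsewhere. By \eqref{touch} and \eqref{dcoe}, we have $Lu(i,f)\le LJ_\alpha^*(i,f_\alpha^*)=\alpha u(i)$ in the first case, and $Lu(i,f)\le Lw(i,d)\le0\le\alpha u(i)$ in the second. Proposition~\ref{comp} gives $J_\alpha^*\le u\le w$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{main}:}
\emph{Bounds.} Put $H(0)=0$ and $H(i)=c_{i,0}(d)$ for $i\ne0$. Conditioning on the first jump gives $q_i(d)c_{i,0}(d)=c(i,d)+\sum_{j\ne i}q(j|i,d)H(j)$ for every $i$. That is,
\begin{equation}
LH(i,d)=0\quad(i\ne0),\qquad LH(0,d)=K:=q_0(d)c_{0,0}(d)<\infty. \label{H}
\end{equation}
Proposition~\ref{comp} with $f=d$, $u=K/\alpha+H$ and $g=0$ gives $J_\alpha^*\le K/\alpha+H$, so $J_\alpha^*$ is finite. Proposition~\ref{dom} then applies to $w=J_\alpha^*(0)+H$. Since $J_\alpha^*$ is increasing, we obtain
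\begin{equation}
0\le\alpha J_\alpha^*(0)\le K,\qquad 0\le h_\alpha\le H. \label{bounds}
\end{equation}

\emph{Limit.} By \eqref{bounds}, the triples $(\alpha J_\alpha^*(0),h_\alpha,f_\alpha^*)$ lie in the compact metrizable space $[0,K]\times\prod_i[0,H(i)]\times\prod_iA(i)$. This gives (i), and $h^*$ is increasing because each $h_\alpha$ is. Fix $i$. For large $k$ we have $f_{\alpha_k}^*(i)=f^*(i)$, so by \eqref{dcoe}
\[
Lh_{\alpha_k}(i,f^*)=\alpha_kJ_{\alpha_k}^*(0)+\alpha_kh_{\alpha_k}(i)\longrightarrow g^*.
\]
Fatou's lemma, applied to the sum over $j\ne i$, yields \eqref{acoi}.

\emph{Optimality.} By \eqref{acoi}, Proposition~\ref{comp} with $u=h^*$, $\alpha=0$ and $g=g^*$ shows that $f^*$, and every $e$ as in (iii), have average cost at most $g^*$. Conversely, let $\pi\in\Pi$, $i\in S$ and $\gamma>J_c(i,\pi)$. The expected cost $C(T)$ up to time $T$ is increasing in $T$, and is at most $\gamma T$ for large $T$. Hence $C(T)\le M+\gamma T$ for some constant $M$ and all $T$. By Tonelli's theorem,
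\[
\alpha J_\alpha^*(0)\le\alpha J_\alpha(i,\pi)=\alpha^2\int_0^\infty e^{-\alpha T}C(T)\,dT\le\alpha M+\gamma.
\]
Letting $\alpha=\alpha_k\to0$ gives $g^*\le\gamma$. Thus $J_c(i,\pi)\ge g^*$, which proves (ii) and (iii). \hfill$\square$

\medskip
\noindent{\bf Remark 1:} The standard policy enters only through \eqref{H}. Any $H:S\to[0,\infty)$ with $H(0)=0$, $LH(0,d)<\infty$ and $LH(i,d)\le0$ for $i\ne0$ serves equally well. A Lyapunov function of this kind can therefore be used directly, without a separate proof of ergodicity. The order on $S$ is used only to get $h_\alpha\ge0$ and the monotonicity of $h^*$, so the proof also covers vector states with the componentwise order.

\medskip
\noindent{\bf Remark 2:} For completeness, we derive \eqref{dcoe} from Proposition~\ref{comp}. Let $J_\alpha^*$ be finite and put
\[
u(i)=\min_{a\in A(i)}\frac{c(i,a)+\sum_{j\ne i}q(j|i,a)J_\alpha^*(j)}{\alpha+q_i(a)}.
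\]
For $\pi\in\Pi$, with shifts $\pi^s=(\pi_{s+t})_{t\ge0}$, conditioning on the first jump gives
\[
J_\alpha(i,\pi)=\int_0^\infty e^{-\int_0^s(\alpha+q_i(\pi_r))dr}\Big\{c(i,\pi_s)+\sum_{j\ne i}q(j|i,\pi_s)J_\alpha(j,\pi^s)\Big\}ds.
\]
The expression in braces is at least $(\alpha+q_i(\pi_s))u(i)$, so $u\le J_\alpha^*$. Consequently any $f\in F$ attaining the minimum that defines $u$ satisfies $Lu(\cdot,f)\le\alpha u$, and Proposition~\ref{comp} gives $J_\alpha(\cdot,f)\le u$. Hence $f$ is $\alpha$-discount optimal and $u=J_\alpha^*$. The last identity is \eqref{dcoe} rearranged, with the same minimizers. Conversely, if $f\in F$ is $\alpha$-discount optimal, the last display with $\pi=f$ shows that it attains the minimum.

\section{Sufficient Conditions for Equality}

The equality sign of~\cite{cx} can be restored in two situations that are common in queueing. Condition (a) below is that of~\cite[Theorem 4.1(iv)]{cx}, where the argument is taken from~\cite{ghl}. Condition (b) is of the type used in discrete time by Cavazos-Cadena~\cite{cc91a}.

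\begin{theorem}\label{equal}
Under the hypotheses of Theorem~\ref{main}, both inequalities in \eqref{acoi} are equalities at state $i$ if either of the following holds.

(a) $\sum_{j\ne i}q(j|i,a)H(j)<\infty$ for all $a\in A(i)$, where $H$ is as in \eqref{H}. This is the case if only finitely many states can be reached from $i$ in one jump.

(b) $\liminf_{j\to\infty}\min_{a\in A(j)}c(j,a)>g^*$. This is the case if the minimal cost rate tends to infinity.
\end{theorem}

\begin{proof}
It suffices to show that $Lh^*(i,a)\ge g^*$ whenever $Lh^*(i,a)$ is finite. By \eqref{dcoe}, $Lh_{\alpha_k}(i,a)\ge\alpha_kJ_{\alpha_k}^*(i)\to g^*$. By dominated convergence, we therefore only need a majorant of all $h_\alpha$ that is summable against $q(j|i,a)$, $j\ne i$. Under (a), $H$ is one.

Under (b), choose $N$ and $\epsilon>0$ such that $c(j,f^*)\ge g^*+\epsilon$ for $j>N$, and put $B=1+g^*/\epsilon$. For $j>N$,
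\[
L(Bh^*)(j,f^*)=B\,Lh^*(j,f^*)-(B-1)c(j,f^*)\le Bg^*-(B-1)(g^*+\epsilon)=0.
\]
The function $w=J_\alpha^*(N)+Bh^*$ dominates $J_\alpha^*$ on $\{0,\dots,N\}$, and hence everywhere by Proposition~\ref{dom} with $d=f^*$. Thus $h_\alpha\le H(N)+Bh^*$. This majorant is summable because $Lh^*(i,a)$ is finite.
\end{proof}

\section{A Counterexample}

Cavazos-Cadena~\cite{cc91b} showed that the optimality inequality can be strict; see also~\cite{sen99} and, in continuous time,~\cite[Proposition 5.11]{ghl}. We borrow the idea of a heavy-tailed jump out of state $0$, and let two such jumps compete.

\medskip
\noindent{\bf Example 1.} At each state $i\ge1$ there is one action. It has cost rate $1$ and moves the process to $i-1$ at rate $1$. At state $0$, let $A(0)=\{\frac13,\frac23,1\}$ and $c(0,a)=a$, and define the rates by
\[
\sum_{j\ge1}q(j|0,a)z^j=1-(1-z)^a,\qquad 0\le z\le1.
\]
By the binomial series, these rates are nonnegative and sum to $1$.

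\begin{proposition}
Example 1 satisfies the hypotheses of Theorem~\ref{main}. For every choice of the policies $f_\alpha^*$ and of the sequence in Theorem~\ref{main}(i),
\[
g^*=1,\qquad Lh^*(0,f^*)=\tfrac23,\qquad \min_{a\in A(0)}Lh^*(0,a)=\tfrac13.
\]
\end{proposition}

\begin{proof}
Identify a policy in $F$ with its action at $0$. The policy $a=1$ jumps from $0$ to $1$. Its expected passage times and costs equal $i$ for $i\ge1$ and $2$ for $i=0$, so it is $0$-standard.

Put $z=1/(1+\alpha)$. The cost rate differs from $1$ only at state $0$, so $J_\alpha(i,a)=1/\alpha-z^i\sigma_\alpha(a)$ for some $\sigma_\alpha(a)\ge0$. Conditioning on the first jump from $0$ gives $\sigma_\alpha(a)=z(1-a)+z[1-(1-z)^a]\sigma_\alpha(a)$. Since $1-z=\alpha z$, this means
\[
\sigma_\alpha(a)=\frac{1-a}{\alpha+(\alpha z)^a}.
\]
Some policy in $F$ is $\alpha$-discount optimal, so $J_\alpha^*(i)=1/\alpha-z^i\max_a\sigma_\alpha(a)$. This is increasing in $i$ for every $\alpha>0$.

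As $\alpha\to0$, we have $\sigma_\alpha(\frac13)\sim\frac23\alpha^{-1/3}$ and $\sigma_\alpha(\frac23)\sim\frac13\alpha^{-2/3}$, while $\sigma_\alpha(1)=0$. For small $\alpha$, therefore, $a=\frac23$ is the only $\alpha$-discount optimal policy in $F$. Moreover,
\[
\alpha J_\alpha^*(0)=1-\alpha\sigma_\alpha(\tfrac23)\to1,\qquad
0\le h_\alpha(i)=(1-z^i)\sigma_\alpha(\tfrac23)\le i\alpha\,\sigma_\alpha(\tfrac23)\to0.
\]
Hence $f^*(0)=\frac23$, $g^*=1$ and $h^*=0$, so that $Lh^*(0,a)=a$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{cx} Cao, P., J. Xie, A new condition for the existence of optimal stationary policies in denumerable state average cost continuous time Markov decision processes with unbounded cost and transition rates, arXiv:1504.05674, 2015.

\bibitem{cc91a} Cavazos-Cadena, R., Solution to the optimality equation in a class of Markov decision chains with the average cost criterion, Kybernetika 27 (1991) 23--37.

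\bibitem{cc91b} Cavazos-Cadena, R., A counterexample on the optimality equation in Markov decision chains with the average cost criterion, Systems \& Control Letters 16 (1991) 387--392.

\bibitem{ghl} Guo, X.P., O. Hern\'andez-Lerma, Continuous-Time Markov Decision Processes: Theory and Applications, Springer, 2009.

\bibitem{sen89} Sennott, L.I., Average cost optimal stationary policies in infinite state Markov decision processes with unbounded costs, Operations Research 37 (1989) 626--633.

\bibitem{sen99} Sennott, L.I., Stochastic Dynamic Programming and the Control of Queueing Systems, Wiley, 1999.

\bibitem{zhang} Zhang, Y., Average optimality for continuous-time Markov decision processes under weak continuity conditions, arXiv:1401.4856, 2014.

\end{thebibliography}

\end{document}
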